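# FROM CODES TO CONJUNCTIONS: OPTIMAL CONFERENCE REVIEW PROTOCOLS WHEN REVIEWERS MISREAD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Review tasks that involve several papers can reduce the review load to a constant per paper, provided that a question about many papers is answered as reliably as a question about one. We study the optimal conference protocol without this assumption. Each reviewer misjudges each paper independently with probability $q$, and the conference may adaptively ask any yes/no question about her opinions.

For $n$ papers and error probability $\epsilon$, we prove the following:

- For every $q$, the optimal number of tasks per paper is $(1+o(1))\ln(n/\epsilon)/C$, and three phases suffice. When reviewers may be questioned repeatedly, $C$ is an explicit one-variable maximum. This determines the leading constant in the $\Theta(n\log n)$ theorem of Goyal, Kindler and Saks.
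- With one task per reviewer, $C$ is the value of an extremal problem over all Boolean functions. We solve it exactly for $q\le 1/15$ and for $q\ge0.35$. The optimal task is a conjunction: "do you agree with all $k$ of these provisional decisions?"
- With one task per reviewer, direct review is asymptotically optimal among all joint and adaptive protocols if and only if $q\ge q^*\approx0.353$. As $q\to0$, adaptive protocols beat parallel ones by an unbounded factor.

## 1 INTRODUCTION

A conference wants correct decisions from few reviews. The paper *From Crowds to Codes* (Anonymous) asks which review protocol achieves this best. It shows that *isolated* protocols, whose tasks each concern one paper, need $\Theta(\ln(n/\epsilon))$ tasks per paper. *Joint* protocols need only a constant number, because their tasks can form an error-correcting code.

The second conclusion assumes that noise affects only the final answer. A reviewer must report the parity of a hundred papers as reliably as the quality of one. That paper identifies task-dependent noise as a direction for further work.

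We place the noise in the reading. A reviewer forms a noisy opinion of each paper and answers truthfully from those opinions. Direct reviews behave as before, but the reliability of a joint task now depends on the question. We ask when joint tasks still help, and which task is best.

**Technical contributions**

- Theorem 4.1 characterizes the optimal load at every noise level. Its lower bound holds even for constant error probability.
- Theorem 4.2, our main result, is a sharp dimension-free inequality for Boolean functions. It shows that conjunctions are optimal tasks when $q\le1/15$ or $q\ge0.35$. We do not prove it for intermediate $q$.
- Corollary 4.3 determines, for every $q$, whether any joint task can beat direct review. Proposition 4.4 separates adaptive from parallel protocols.

**Conceptual contributions** With answer noise, joint tasks serve to encode paper qualities, and adaptivity is unnecessary. With reading noise, they serve to confirm provisional decisions, and adaptivity matters. Reliable reviewers should confirm many decisions at once, and unreliable reviewers one at a time. In the latter case, an optimal protocol has two phases and sends only ambiguous papers to the second. This is the selection rule that performed best in the simulations of Anonymous.

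## 2 RELATED WORKS

Our model with repeated questions is the generalized noisy decision tree of Goyal, Kindler & Saks (2008). They proved that recovering $n$ bits takes $\Omega(n\log n)$ queries, so the impossibility of constant load is their result. They did not determine the constant or the optimal queries. For single-bit queries, see Feige et al. (1994) and the sharp bounds of Gu, Li & Xu (2025). The constant for direct review below is the familiar one from sequential testing.

Berger, Zhang & Viswanathan (1996) found the error exponent of the discrete CEO problem, which has no feedback. Braverman et al. (2016) bound interactive protocols up to constant factors by tensorizing a strong data processing inequality. Our bound for repeated questions is an exact version of that approach. The matching construction uses quantization as in Ahlswede & Csiszár (1986).

Guessing and then confirming is a classical strategy (Chernoff, 1959; Yamamoto & Itoh, 1979). Related multistage designs appear in noisy group testing (Scarlett, 2019; Hintze et al., 2024), where the test function is prescribed and the noise affects its outcome.

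Theorem 4.2 resembles the conjecture of Courtade & Kumar (2014), recently proved by Chen et al. (2026), Ky & Tran (2026) and Mahdavifar & Beirami (2026). There a single coordinate is optimal at every noise level. Our objective is different, and its optimizer changes with the noise. One step of our proof is an explicit estimate in the spirit of Friedgut, Kalai & Naor (2002). It uses the entropy proof of Chang's inequality by Impagliazzo, Moore & Russell (2014).

## 3 CONFERENCE REVIEW PROBLEM

The qualities $z\in\{0,1\}^n$ are uniformly random. Fix $q\in(0,1/2)$ and write
$$p=1-q,\qquad \rho=p-q,\qquad r=\frac qp,\qquad \chi=\frac{\rho^2}{pq}=\frac{(1-r)^2}{r}.$$
Reviewer $t$ holds the *opinion* $z\oplus y^t$, where all bits $y^t_i$ are independent Bernoulli$(q)$. There are arbitrarily many reviewers.

### 3.1 REVIEW AND INFERENCE PROTOCOLS

A *task* asks one reviewer for a Boolean function of her opinion. A *direct review* asks for one coordinate. A protocol adaptively chooses at most $m$ tasks and outputs $\hat z$. Its *load ratio* is $\lambda=m/n$, and its error probability is $\Pr[\hat z\ne z]$.

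A *single-task* protocol gives each reviewer at most one task, so that different tasks have independent noise, as in Anonymous. An *interview* protocol may return to a reviewer any number of times. A *parallel* protocol fixes all tasks in advance.

Let $\lambda_1$ and $\lambda_\infty$ be the least load ratios of single-task and interview protocols with error at most $\epsilon$. Let $\lambda_{\rm dir}$ be the least for single-task protocols that use only direct reviews. By averaging, it suffices to consider deterministic protocols.

## 4 OPTIMIZING THE LOAD RATIO

Let $d(a\|b)$ be the binary KL divergence in nats, and let $y$ have independent Bernoulli$(q)$ coordinates. The *score* of a function $f$ on $\{0,1\}^k$ is
$$\Phi(f)=\sum_{i=1}^k \mathrm{KL}\big(\text{law of }f(y)\,\big\|\,\text{law of }f(y\oplus e_i)\big).$$
The conjunction $\mathbf 1[y=0]$ on $k$ coordinates has score
$$A_k=k\,d(p^k\|rp^k).$$
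With $\varphi(x)=x-1-\ln x$ and $\ell(\pi)=\pi/r+(1-\pi)r$, define
$$C_1=\sup_{k}\ \max_{f:\{0,1\}^k\to\{0,1\}}\Phi(f),\qquad \gamma=\sup_{\pi\in[0,1]\setminus\{q\}}\frac{\varphi(\ell(\pi))}{d(\pi\|q)},\qquad C_\infty=\gamma\ln2 .$$

**Theorem 4.1.** *Fix $q$, and let $n\to\infty$ with $n^{-O(1)}\le\epsilon\le1/2$. Then*
$$\lambda_{\rm dir}\sim\frac{\ln(n/\epsilon)}{A_1},\qquad \lambda_1\sim\frac{\ln(n/\epsilon)}{C_1},\qquad \lambda_\infty\sim\frac{\ln(n/\epsilon)}{C_\infty}.$$
*Each is attained with three phases.*

The first phase makes provisional decisions from a few direct reviews. The second applies $f$ to each reviewer's disagreements with $k$ of these decisions. The third reviews the ambiguous papers directly. When $k=1$, the first two phases merge.

It remains to find the best $f$.

**Theorem 4.2.** *If $q\le1/15$ or $q\ge0.35$, then every Boolean function $f$ of any number of variables satisfies*
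$$\Phi(f)\le\max_{k\ge1}\ k\,d\big((1-q)^k\,\big\|\,q(1-q)^{k-1}\big).$$
*Thus $C_1=\max_kA_k$. For $q\ge0.35$, the maximum is attained at $k=1$ or $k=2$.*

For example, at $q=0.05$ the optimal task confirms 17 decisions, and the load is about one sixth of that of direct review.

The proof treats Fourier weight as a budget from which each coordinate buys divergence. We show that influential coordinates reduce the budget left for the others, by a bound that is exact for conjunctions. Concavity then reduces the problem to a few extreme configurations.

**Corollary 4.3.** *The equation $A_1=A_2$ has a unique root $q^*\approx0.353$ in $(0,1/2)$. We have $\lambda_1\sim\lambda_{\rm dir}$ if and only if $q\ge q^*$. For every $q<q^*$, confirming pairs of decisions already beats direct review by a constant factor.*

**Proposition 4.4.** *Every parallel single-task protocol with error at most $\epsilon$ has $\lambda\ge((1-\epsilon)\ln n-\ln2)/\chi$.*

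As $q\to0$, we have $\chi\sim1/q$ and $A_{\lceil1/q\rceil}\sim\ln(1/q)/(eq)$. For fixed $\epsilon$, adaptivity therefore saves a factor $\Omega(\ln(1/q))$.

## 5 CONCLUSION AND DISCUSSION

When each reviewer receives one task, joint review helps exactly below the noise level $q^*$. For reliable reviewers, no question is better than asking for agreement with a list of decisions.

We conjecture that Theorem 4.2 also holds for $1/15<q<0.35$. In that range we prove only $\max_kA_k\le C_1\le C_\infty$. The exact constant for parallel protocols is also open.

Following Anonymous, we count answers rather than papers read. If every paper read were charged, joint tasks could not help, since a task on $k$ papers can be simulated by $k$ direct reviews.

## A PRELIMINARY

We use the inequalities of Pinsker, Fano and McDiarmid, the method of types, and the identity
$$d(a\|b)=(a-b)^2\int_0^1\frac{\tau\,d\tau}{\zeta(1-\zeta)},\qquad \zeta=a-\tau(a-b).\tag{1}$$

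We also use the covering lemma (Cover & Thomas, 2006, Chapter 10). Let $(Y,U)$ be a pair of bits with $Y\sim$ Bernoulli$(q)$, and let $\delta>0$. For large $k$, there is a map $f:\{0,1\}^k\to\{0,1\}^k$ with at most $e^{k(I(Y;U)+\delta)}$ values such that the expected joint empirical law of $(y,f(y))$ is within $\delta$ of the law of $(Y,U)$.

**Lemma A.1.** *Let $E\subseteq\{0,1\}^k$ be nonempty and let $\pi_i=\Pr[y_i=1\mid y\in E]$. Then*
$$\Pr[y\oplus e_i\in E]=\ell(\pi_i)\Pr[y\in E],\qquad \sum_id(\pi_i\|q)\le-\ln\Pr[y\in E].$$
*Moreover, $\gamma\le\chi/(4pq)$.*

*Proof.* Flipping $y_i$ multiplies the probability of $y$ by $\ell(y_i)$, and $\ell$ is affine. The second claim is superadditivity of divergence from a product measure, applied to the law of $y$ given $E$.

For the third claim, $\ell(\pi)^2\ge4\pi(1-\pi)$ gives
$$(\varphi\circ\ell)''(\pi)=\frac{\rho^2}{p^2q^2\ell(\pi)^2}\le\frac{\chi}{4pq}\cdot\frac1{\pi(1-\pi)}.$$
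The last factor is the second derivative of $d(\pi\|q)$. Both $\varphi\circ\ell$ and $d(\cdot\|q)$ vanish at $q$, together with their first derivatives. ∎

Since likelihood ratios have mean one, $\Phi(f)$ is the expectation of $\sum_i\varphi(\ell(\pi_i))$ when $E$ is the fiber of $f$ containing $y$. In particular, $C_1\le C_\infty<\infty$.

## B PROOFS OF THE LOAD BOUNDS

### B.1 LOWER BOUNDS

*Proof of the lower bounds in Theorem 4.1.* Number reviewers in order of first use, so that only reviewers $1,\dots,m$ occur. Given $z$ and the transcript, the consistent noise vectors form a product $E_1\times\dots\times E_m$. Let $\ell_{ti}$ be the value of $\ell(\pi_i)$ for $E_t$. The likelihood ratio of the transcript under $z\oplus e_i$ against $z$ is $L_i=\prod_t\ell_{ti}$.

The expectation of $\mathbf 1[\hat z=z]\sum_iL_i$ equals the probability that $\hat z$ has exactly one error, so it is at most $\epsilon$. With probability at least $1/4$, we therefore have both $\hat z=z$ and $\sum_iL_i\le4\epsilon$. In that event, Jensen's inequality gives
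$$n\ln\frac n{4\epsilon}\le-\sum_i\ln L_i=\sum_tX_t-Z,\tag{2}$$
where $X_t=\sum_i\varphi(\ell_{ti})$ and $Z=\sum_{t,i}(\ell_{ti}-1)$.

The variable $Z$ is a conditional expectation of $\sum_{t,i}(\ell(y^t_i)-1)$, which has mean zero and variance $mn\chi$. Hence $|Z|\le4\sqrt{mn\chi}$ except with probability $1/16$. By Lemma A.1, $X_t\le-\gamma\ln\Pr[E_t]$.

For interviews, $\prod_t\Pr[E_t]$ is the probability of the transcript given $z$. There are at most $2^m$ transcripts, so $\sum_tX_t\le C_\infty(m+4)$ except with probability $1/16$.

For single-task protocols, the mean of $X_t$ given $z$ and the past is the score of a Boolean function, so it is at most $C_1$. Its conditional second moment is at most $2\gamma^2$. Chebyshev's inequality for martingales gives $\sum_tX_t\le C_1m+6\gamma\sqrt m$ except with probability $1/16$. For direct reviews, $A_1$ replaces $C_1$.

In each case, these bounds hold together with (2) with positive probability. Thus $\ln(n/\epsilon)\le C\lambda+O(1+\sqrt\lambda)$ for the respective constant $C$. ∎

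*Proof of Proposition 4.4.* Write $z=z'\oplus e_J$, with $z'$ and $J\in[n]$ uniform and independent, and reveal $z'$. The protocol then identifies $J$ with error at most $\epsilon$. Let $P_z$ denote the law of the transcript under $z$. Fano's inequality gives
$$(1-\epsilon)\ln n-\ln2\le\frac1n\,\mathbb E_{z'}\sum_i\mathrm{KL}(P_{z'\oplus e_i}\|P_{z'}).$$
For a parallel protocol, the divergences add over tasks. Consider a nonconstant task with mean $a$ under $z'$ and mean $b_i$ under $z'\oplus e_i$. It contributes
$$\sum_id(b_i\|a)\le\sum_i\frac{(b_i-a)^2}{a(1-a)}\le\chi.$$
The last step is Parseval's inequality, since $(b_i-a)^2/\chi$ is the square of a degree-one Fourier coefficient. ∎

### B.2 THE THREE-PHASE PROTOCOL

**Lemma B.1.** *Let $f:\{0,1\}^k\to\{0,1\}^b$ have $\Phi(f)>0$, and let $\delta>0$. For large $n$, a three-phase protocol with at most $b$ tasks per reviewer has error at most $\epsilon$ and load ratio at most $(1+2\delta)\,b\ln(n/\epsilon)/\Phi(f)$.*

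*Proof.* Put $M=\lceil(1+\delta)\ln(n/\epsilon)/\Phi(f)\rceil$ and $N=\lfloor n/k\rfloor$. Fix a small $\tau>0$.

*Phase 1.* Make a provisional decision on each paper by a majority of $2\lceil\sqrt{\ln n}\rceil+1$ direct reviews. These decisions are wrong independently, with probability $\eta=o(1)$.

*Phase 2.* Index $kN$ papers by $\{0,\dots,k-1\}\times\mathbb Z_N$. For each $c\in\mathbb Z_N$ and $0\le\sigma<kM$, form the bundle $\{(l,c+l\sigma):0\le l<k\}$. The paper in row $l$ takes position $l+\sigma\bmod k$ in this bundle. Each paper then takes each position $M$ times. Since $N>k^2M$ for large $n$, two papers share at most one bundle.

For each bundle, a new reviewer reports $f$ of her vector of disagreements with the provisional decisions. A paper is *confirmed* if, for each position, the empirical law of its $M$ reports is within total variation distance $\tau$ of the law of $f(y)$.

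*Phase 3.* Keep the confirmed decisions. Decide every other paper by a majority of $O(\ln n)$ new direct reviews, with error $o(\epsilon/n)$ per paper.

Fix a paper in the grid. Its bundles contain another wrong provisional decision independently, each with probability at most $k\eta$. More than $\tau M$ of them do so with probability at most $2^{kM}(k\eta)^{\tau M}=o(\epsilon/n)$. Outside this event, correcting all other provisional decisions would change each empirical law by at most $\tau$.

If the paper's own decision is wrong, the corrected reports in position $i$ are independent copies of $f(y\oplus e_i)$. This variable has the same support as $f(y)$. By the method of types, the paper is confirmed with probability at most
$$o(\epsilon/n)+(M+1)^{k2^b}e^{-M(\Phi(f)-\tau')},$$
where $\tau'\to0$ as $\tau\to0$. For small $\tau$, this is $o(\epsilon/n)$. A right decision is confirmed with probability $1-o(1)$.

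Each provisional decision affects at most $k^2M$ confirmations, and each Phase 2 reviewer affects at most $k$. By McDiarmid's inequality, the number of unconfirmed papers exceeds its mean, which is $o(n)$, by more than $n^{2/3}$ with probability $o(\epsilon)$. The protocol gives up in that event. Phases 1 and 3 then use $o(n\ln n)$ tasks, and Phase 2 uses at most $bnM$. ∎

*Proof of the upper bounds in Theorem 4.1.* The case $b=1$ of Lemma B.1 handles $\lambda_{\rm dir}$ and $\lambda_1$. For $\lambda_\infty$, we need $\Phi(f)/b$ to approach $C_\infty$.

For a joint law $Q$ of bits $(Y,U)$, let $G(Q)=\mathbb E\,\varphi(\ell(\Pr[Y=1\mid U]))$. This is a sum of perspectives of a convex function, so it is convex and continuous in $Q$.

Take $Y\sim$ Bernoulli$(q)$, $\Pr[U=1]=t$ and $\Pr[Y=1\mid U=1]=\pi$. As $t\to0$,
$$G(Q)=t\,\varphi(\ell(\pi))+O(t^2),\qquad I(Y;U)=t\,d(\pi\|q)+O(t^2).$$
So $G(Q)/I(Y;U)$ can be made arbitrarily close to $\gamma$.

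Take $f$ from the covering lemma, and let $Q_i$ be the law of $(y_i,f(y)_i)$. Data processing and convexity give
$$\Phi(f)\ge\sum_iG(Q_i)\ge k\,G\Big(\frac1k\sum_iQ_i\Big).$$
The value of $f$ fits in $\lceil k(I(Y;U)+\delta)/\ln2\rceil$ bits. Let $k\to\infty$ and then $\delta\to0$. ∎

## C PROOF OF THEOREM 4.2

### C.1 PRICES AND BUDGETS

Fix a nonconstant Boolean function $f$. Put
$$a=\mathbb Ef,\qquad V=a(1-a),\qquad I_i=\mathbb E[f\mid y_i=0]-\mathbb E[f\mid y_i=1].$$
Coordinate $i$ has *gain* $g_i=d(a\|a-\rho I_i)$ and degree-one Fourier *weight* $w_i=pqI_i^2$. Thus $\Phi(f)=\sum_i g_i$, and $W:=\sum_i w_i\le V$. Coordinates with $I_i=0$ contribute to neither sum.

The coordinates with $I_i>0$ form the *positive side*, whose *mean* is $s_+=a$. Those with $I_i<0$ form the *negative side*, whose mean is $s_-=1-a$. Replacing $f$ by $1-f$ exchanges the sides.

On a side of mean $s$, put $x_i=p|I_i|/s$. On the positive side, $\Pr[f=1,y_i=1]=qs(1-x_i)$. The same holds on the negative side with $f=0$. Hence $x_i\le1$, and
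$$w_i=rs^2x_i^2,\qquad g_i=d\big(s\,\|\,s-(1-r)sx_i\big).$$

Define
$$R(s,t)=\int_0^1\frac{2\tau\,d\tau}{(1-\tau t)\big(1+\frac{s}{1-s}\tau t\big)}=\frac{2(1-s)}{st^2}\,d\big(s\|(1-t)s\big),$$
where the second equality is (1). The *price* $w_i/g_i$ of a coordinate equals $h_s(x_i)$, where
$$h_s(x)=\frac{2V}{\chi\,R(s,(1-r)x)}.$$

The integral shows that $R$ decreases in $s$, and that it increases in $t$ when $s\le1/2$. Harmonic means of positive concave functions are concave. Consequently:

- $1/R$ is concave in $t$, so $h_s$ is concave.
- $(1-s)/R$ is concave in $s$. It is also decreasing in $s$.

Put $D(s)=d(s\|rs)=rs^2/h_s(1)$ and $\omega_j(s)=s(p^j-s)+jrs^2$. Below, $K$ denotes the bound on $\Phi(f)$ that we aim to prove.

**Lemma C.1.** *Let $j\ge1$, $s\le p^j$ and $K\ge A_j$. Suppose either that $jr\ge1$, or that $s\ge p^{j+1}$ and $K\ge A_{j+1}$. Then $\omega_j(s)\le Kh_s(1)$.*

*Proof.* The function $\omega_j(s)/s=p^j+(jr-1)s$ is affine, while $h_s(1)/s$ is concave and decreasing. At $s=p^j$ the claim is $A_j\le K$. At $s=p^{j+1}$ it is $A_{j+1}\le K$. Monotonicity proves the first case and concavity proves the second. ∎

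Call $j$ a *quota* for $s$ if $s\le p^j$ and $\omega_j(s)\le Kh_s(1)$. For a quota $j$ and any $h_*\ge h_s(1)$,
$$jh_*D(s)-s(1-p^j)\le\frac{h_*}{h_s(1)}\,\omega_j(s)-V\le Kh_*-V.\tag{3}$$

**Lemma C.2.** *Let $J_\pm$ be sets of $j_\pm$ coordinates on the two sides. Put $c=1$ if either set is empty, and $c=1+p^{j_++j_-}$ otherwise. Then*
$$\sum_{i\notin J_+\cup J_-}w_i\le V+\sum_\pm\Big(cqs_\pm\sum_{i\in J_\pm}(1-x_i)-s_\pm(1-p^{j_\pm})\Big).$$

*Proof.* Put $\alpha=p^{j_+}$, $\beta=p^{j_-}$ and $P=(1-\alpha)(1-\beta)$. Conditionally on the coordinates outside $J_+\cup J_-$, let
$$v=\Pr[f=1],\qquad \eta=\Pr[f=1,\ y_{J_+}\ne0]+\Pr[f=0,\ y_{J_-}\ne0].$$
Then $\eta\ge\max\{P,\ v-\alpha,\ 1-v-\beta\}$. We claim that
$$v(1-\alpha)+(1-v)(1-\beta)-v(1-v)=P-(v-\alpha)(1-v-\beta)\le c\eta .$$

The inequality is clear if $(v-\alpha)(1-v-\beta)\ge0$. Otherwise, by symmetry, assume $u=v-\alpha>0$. If $P=0$, the middle expression is at most $u$. In general, it equals
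$$P+u(\alpha\beta+u-P)\le\max\{P,u\}+\alpha\beta u\le(1+\alpha\beta)\eta.$$
This proves the claim.

The weight outside $J_+\cup J_-$ is at most $\operatorname{Var}v=V-\mathbb E\,v(1-v)$. Take expectations in the claim and bound $\mathbb E\eta$ by the union bound. ∎

For a single coordinate, the lemma gives
$$W\le V-pq|I_i|(1-|I_i|).\tag{4}$$
More generally, if all coordinates outside $J_+\cup J_-$ have price at least $h_*$, then
$$h_*\Phi(f)\le V+\Gamma(J_+)+\Gamma(J_-).\tag{5}$$
Here, for a set $J$ on a side of mean $s$,
$$\Gamma(J)=\sum_{i\in J}\big(h_*g_i+cqs(1-x_i)\big)-s(1-p^{|J|}).$$

Given $\mu\ge0$, call a coordinate *cheap* if its price is below $(V-\mu)/K$. Put $\psi(x)=rs^2x^2+cqs(1-x)$.

**Lemma C.3.** *Let $J$ consist of $j\ge1$ cheap coordinates on a side of mean $s$. Let their prices be at most $h_*$, where $h_*\le(V-\mu)/K$. Suppose that some $\xi\in[0,1]$ satisfies:*

*(a) $Kh_s(x)\ge V-\mu$ for $0\le x\le\xi$;*

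*(b) $j\psi(\xi)\le s(1-p^j)-\mu$.*

*Then $h_s(1)\le h_*$ and*
$$\Gamma(J)\le\max\{-\mu,\ jh_*D(s)-s(1-p^j)\}.$$
*If $j$ is a quota for $s$, then also $\Gamma(J)\le Kh_*-V$.*

*Proof.* By (a), every $i\in J$ has $x_i>\xi$, and $h_s(x_*)=h_*$ for some $x_*\in[\xi,\min_{i\in J}x_i]$. Concavity gives $h_s(1)\le h_*$.

Each summand of $\Gamma(J)$ is convex in $x_i\in[x_*,1]$. Therefore
$$\Gamma(J)\le j\max\{\psi(x_*),\ h_*D(s)\}-s(1-p^j).$$
Now $\psi(x_*)\le\max\{\psi(\xi),\psi(1)\}$ and $\psi(1)=h_s(1)D(s)\le h_*D(s)$. With (b), this gives the first bound.

Suppose $j$ is a quota. The convex function $V-s(1-p^j)+j\psi(x)$ is at most the concave function $Kh_s(x)$ at $x=\xi$ and at $x=1$. The same then holds at $x_*$. Together with (3), this gives the second bound. ∎

### C.2 LOW NOISE

Let $q\le1/15$, so that $r\le1/14$. Put $K=\max_kA_k$, $T=2K/\chi$ and $\mu=0$. Note that $Kh_s=TV/R$.

**Step 1: $T>1.62$.** For $s\le p$, choose $j$ with $p^{j+1}\le s\le p^j$. Lemma C.1 and $r\ge\ln(1/p)$ give
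$$\frac{rK}{D(s)}\ge\frac{p^j}s-1+jr\ge\ln\frac1s.\tag{6}$$
Taking $s=0.45$ yields
$$T\ge\frac{0.45}{0.55}\,\ln\frac1{0.45}\cdot R\Big(0.45,\frac{13}{14}\Big)>1.62.$$

**Step 2: a side of mean $s\ge0.7$ has no cheap coordinate.** By concavity of $h_s$ and monotonicity of $R$, it suffices to show $R(0.7,1-r)\le T$. This is equivalent to $\frac37D(0.7)\le rK$.

Put $L=\ln(1/r)>2.6$. We have $D(s)=sL+(1-s)\ln\frac{1-s}{1-rs}$. Using (6) at $s=0.45$,
$$\tfrac37D(0.7)\le0.3L-0.148\le0.359L-0.263\le rK .$$

**Step 3: selection.** Give each side with a cheap coordinate the number $N=\min\{\lfloor\log_ps\rfloor,\lceil1/r\rceil\}$. By Step 2 and Lemma C.1, $N\ge1$ is a quota. Also $Nq\le1$.

Select cheap coordinates in order of increasing price, until one side reaches its quota or none remain. If a quota is reached, let $h_*$ be the last selected price. Otherwise let $h_*=V/K$. In both cases (5) applies to the selected sets.

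Step 4 verifies the hypotheses of Lemma C.3 for each nonempty selected set $J$. Granting this, (3) and $j=|J|\le N$ give
$$h_*D(s)\le\frac{s(1-p^N)}N\le\frac{s(1-p^j)}j,$$
so $\Gamma(J)\le0$. If no quota is reached, then $h_*\Phi(f)\le V=Kh_*$. If one is reached, that side has $\Gamma(J)\le Kh_*-V$. Either way, $\Phi(f)\le K$.

**Step 4: the hypotheses.** If both sides are used, Step 2 gives $0.3<s<0.7$. Choose $\xi$ from the following table.

| Sides used | Range $[s_0,s_1]$ of $s$ | $\xi$ | Bound on $R(s_0,\xi)$ | Bounds on $B(0.355),\ B(s_1),\ B(1)$ |
|---|---|---|---|---|
| one | $[0,\,0.7]$ | $1/2$ | $1.55$ | $0.589,\ 0.675,\ 0.675$ |
| both | $[0.3,\,0.45]$ | $2/3$ | $1.614$ | $0.610,\ 0.684,\ 0.867$ |
| both | $[0.45,\,0.7]$ | $3/4$ | $1.57$ | $0.539,\ 0.819,\ 0.894$ |

Condition (a) follows from $R(s_0,\xi)<T$.

For (b), put $u=p^j$ and $\Lambda(u)=(1-u)/\ln(1/u)=\int_0^1u^\tau d\tau$. We have $u\ge s$ and $u\ge p^{1/q}\ge(14/15)^{15}>0.355$. Condition (b) reads
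$$\frac{s\xi^2}p+c(1-\xi)\le\frac{1-u}{jq}.$$
The right side is at least $(1+q/2)\Lambda(u)\ge\Lambda(u)+qs/2$.

Let $c_0=1$ if one side is used, and $c_0=1+u$ otherwise. In the latter case, $c\le1+pu\le c_0-qs$. In each row of the table, the left side is thus at most $B(u)+qs/2$, where
$$B(u)=\min\{u,s_1\}\,\xi^2+c_0(1-\xi).$$

The function $B$ is affine on $[0.355,s_1]$ and on $[s_1,1]$, and $\Lambda$ is concave. Moreover,
$$\Lambda(0.355)>0.622,\qquad\Lambda(0.45)>0.688,\qquad\Lambda(0.7)>0.841,\qquad\Lambda(1)=1.$$
The last column of the table therefore gives $B\le\Lambda$, which proves (b). ∎

### C.3 HIGH NOISE

Let $q\ge0.35$ and $K=\max\{A_1,A_2\}$. Then $pq\ge0.2275$ and $r\ge7/13$. The ratio $A_1/\chi=(1-\rho^2)\operatorname{artanh}(\rho)/(2\rho)$ decreases in $\rho$. Evaluating it at $\rho=0.3$ gives
$$K\ge A_1>\frac{15}{32}\chi,\qquad\text{and hence}\qquad Kh_s\ge\frac{15V}{16R}.\tag{7}$$

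**Step 1: unbalanced functions.** Suppose $a\le0.2$. The case $a\ge0.8$ is symmetric. Apply Lemma A.1 to $E=f^{-1}(1)$, and put $d_i=d(\pi_i\|q)$ and $\gamma_0=\chi/(4pq)$.

Let $\delta_i=\rho I_i=a(q-\pi_i)\rho/(pq)$. Pinsker's inequality gives $\delta_i^2\le2a^2\gamma_0d_i$. If $\delta_i\ge0$, then
$$g_i=a\,\varphi(\ell(\pi_i))+(1-a)\,\varphi\Big(1+\frac{\delta_i}{1-a}\Big)\le a\gamma_0d_i+\frac{\delta_i^2}{2(1-a)}\le\frac{a\gamma_0d_i}{1-a}.$$
If $\delta_i<0$, then $a-\delta_i\le a/r\le1-a$. In this case (1) gives $g_i\le\delta_i^2/(2V)$, and the same bound follows. Summing over $i$,
$$\Phi(f)\le\gamma_0\frac{a\ln(1/a)}{1-a}<0.443\chi<K.$$
From now on, assume $0.2\le a\le0.8$.

**Step 2: functions close to one coordinate.** Suppose some $|I_i|\ge0.82$. By symmetry, assume $I_1\ge0.82$. Let $f_0,f_1$ be the restrictions of $f$ to $y_1=0,1$. Put
$$u=\mathbb E(1-f_0),\qquad v=\mathbb Ef_1,\qquad \sigma=u+v\le0.18.$$

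We first bound the gains of the other coordinates. The function $F=qf_1-p(1-f_0)$ has degree-one weight $W-w_1$. It is nonzero with probability at most $\sigma$, and $\mathbb EF^2\le p^2u+q^2v$. If $W>w_1$, let $S$ be the linear part of $F$, normalized to variance one. Since $pq\ge1/6$, we have $\mathbb ES^4\le3$. Two applications of Cauchy–Schwarz give
$$W-w_1=(\mathbb E\,FS)^2\le\sqrt{3\sigma}\,(p^2u+q^2v).$$

Flipping a coordinate multiplies probabilities by at most $1/r$. For $i>1$, both $a$ and $a-\rho I_i$ therefore lie in $[p-pu/r,\ p+pv]\subseteq[0.41,\ 0.65(1+v)]$. On this interval, $\zeta(1-\zeta)\ge\kappa:=0.2275-0.272v$. Also
$$p^2u+q^2v\le0.4225\sigma-0.1725v\le\tfrac{13}7\sigma\kappa.$$
By (1),
$$\sum_{i>1}g_i\le\frac{\chi(W-w_1)}{2\kappa}\le0.69\,\sigma\chi.\tag{8}$$

Next, $g_1=d(p-pu+qv\,\|\,q-qu+pv)$ is convex in $(u,v)$ and equals $A_1$ at the origin. At $(u,v)=(0.18,0)$, the integrand for $A_1$ in (1) is multiplied by
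$$\frac{0.82(1-\zeta)}{1-0.82\zeta},$$
which is concave and decreasing in $\zeta$. At $(0,0.18)$, the same holds with $1-\zeta$ in place of $\zeta$.

Normalize the integrand for $A_1$ to a probability density in $\tau$. Since $0.91\le4\zeta(1-\zeta)\le1$, both $\tau$ and $1-\tau$ have mean at least $0.3$. So both $\zeta$ and $1-\zeta$ have mean at least $q+0.3\rho\ge0.44$. Jensen's inequality gives $g_1\le0.72A_1$ at both points. By convexity and (7),
$$g_1\le A_1\Big(1-\frac{0.28}{0.18}\,\sigma\Big)\le A_1-0.72\,\sigma\chi .$$
With (8), this gives $\Phi(f)\le A_1$. From now on, assume that all $|I_i|<0.82$.

**Step 3: $W\le V-0.0335$.** If some $|I_i|\ge0.18$, this follows from (4). So assume that all $|I_i|<0.18$, and hence all $w_i\le0.0081$.

We claim that the linear part of any indicator function of mean $\pi$ has $L^2$ norm at most
$$2.2\,\pi(1-\pi)+0.036.\tag{9}$$
By complementation, take $\pi\le1/2$. For $\pi\ge1/4$, the bound $\sqrt{\pi(1-\pi)}$ suffices.

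For $\pi\le1/4$, Lemma A.1 and Pinsker's inequality bound the squared norm by $\pi^2\ln(1/\pi)/(2pq)\le2.2\pi^2\ln(1/\pi)$. By AM–GM, the norm is at most $\frac\pi2(2.2+\ln\frac1\pi)$. It remains to check that
$$\tfrac\pi2\ln\tfrac1\pi-1.1\pi+2.2\pi^2\le0.036.$$
On $(0,1/8]$, the left side is at most $\frac\pi2(\ln\frac1\pi-1.65)\le e^{-2.65}/2<0.036$. On $[1/8,1/4]$ it is convex, and at $1/4$ it is below $0.0358$. This proves (9).

We may assume $W>V-0.0335>0.12$. Then some set $J$ of coordinates has total weight $\theta^2$ with $0.21\le\theta\le0.24$. Put
$$U=\mathbb E[f\mid y_J],\qquad \pi(t)=\Pr[U>t],\qquad G=\int_0^1\pi(t)(1-\pi(t))\,dt.$$
Since $U=\int_0^1\mathbf 1[U>t]\,dt$, the triangle inequality and (9) give $\theta\le2.2G+0.036$.

Let $F=\mathbb E[f\mid y_{J^c}]$, and let $U'$ be an independent copy of $U$. Expanding $F^2$ with two independent copies of $y_J$ gives
$$\mathbb EF^2\le\mathbb E\min\{U,U'\}=\int_0^1\pi(t)^2dt=a-G.$$
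Thus $W-\theta^2\le\operatorname{Var}F\le V-G$, and
$$V-W\ge\frac{\theta-0.036}{2.2}-\theta^2>0.034 .$$

**Step 4: a bound on prices.** Put $\mu(s)=s(0.209-0.326s)$, which is always below $0.0335$. The concave function $(1-s)/R(s,3/13)$ exceeds $0.7$ at $s=0.2$ and exceeds $0.269$ at $s=0.8$. Hence $\frac{15}{16}$ times this function is at least $0.791-0.674s$ on $[0.2,0.8]$. By (7) and concavity in $t$,
$$V-Kh_s(x)\le\max\{V/16,\ \mu(s)\}<0.0335\qquad\text{if }(1-r)x\le\tfrac3{13}.\tag{10}$$
This covers all $x\le1/2$.

On a side of mean $s>p$, every coordinate satisfies $V-Kh_s(x_i)\le V/16$. Indeed, $s-\rho|I_i|>1-s$, so (1) gives $R\le1$.

If all prices are at least $(V-0.0335)/K$, then Step 3 gives $\Phi(f)\le K$. Otherwise, let coordinate 1 have the least price, and assume by symmetry that it is positive. The preceding bounds give $a\le p$ and $(1-r)x_1>3/13$. In particular, $x_1>1/2$, $r<10/13$ and $p>0.565$.

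**Step 5: the case $p^2\le a\le p$.** By (4), $W\le V-qax_1+ra^2x_1^2$. We compare this convex function of $x_1$ with the concave function $Kh_a(x_1)$.

At $x_1=1/2$, the influence $a/(2p)$ lies in $[1/4,1/2]$. So the convex function is at most $V-0.0335\le Kh_a(1/2)$. At $x_1=1$, it equals $\omega_1(a)\le Kh_a(1)$, by Lemma C.1. Hence $W\le Kh_a(x_1)$. Since $h_a(x_1)$ is the least price, $\Phi(f)\le K$.

**Step 6: the case $0.2\le a<p^2$.** Take $\mu=\mu(a)$, so that $0.028<\mu\le0.18V$. Coordinate 1 is cheap.

No negative coordinate is cheap. If $1-a>p$, this was shown in Step 4. Otherwise $p^2\le1-a\le p$, and Lemma C.1 gives
$$V-Kh_{1-a}(1)\le r(1-a)(a-q)\le q(p^2-q)<0.026.$$
The claim then follows from concavity of $h_{1-a}$.

We apply Lemma C.3 with $c=1$, $\xi=1/2$ and $j\in\{1,2\}$. Condition (a) is (10). Condition (b) reads, respectively,
$$\frac q2-\frac{ra}4\ge0.209-0.326a,\qquad pq-\frac{ra}2\ge0.209-0.326a.$$
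The first inequality is tightest at $a=0.2$ and $q=0.35$, where it holds. The second is affine in $a$. At $a=0.2$, it follows from $pq-r/10>0.15$. At $a=p^2$, it becomes $p/2-0.174p^2\ge0.209$, which holds because $p>0.565$.

Suppose that at least two coordinates are cheap. Select the two cheapest, and let $h_*$ be the second price. Since $2r\ge1$, the number 2 is a quota. Lemma C.3 and (5) give $\Phi(f)\le K$.

Finally, suppose that only coordinate 1 is cheap, and put $h_*=(V-\mu)/K$. By Lemma C.3 and (5), it suffices to show $h_*D(a)-qa\le-\mu$. Since $D(a)/K\le ra^2/\omega_2(a)$ and $V-\mu\ge0.82V$, it is enough that
$$0.82\,V\Big(1-\frac{ra^2}{\omega_2(a)}\Big)\ge a(p-a).$$
With $b=(p^2-a)/(ra)\ge0$, this is equivalent to
$$0.82\big(2+r+(1+r)^2b\big)\ge2+(1+r)b+\frac{rb}{1+b}.$$
Use $b/(1+b)\le(1+4b)/9$ and compare coefficients of $b$. The required inequalities are $0.82(2+r)\ge2+r/9$ and $0.82(1+r)^2\ge1+13r/9$. Both hold for $r\ge7/13$. This completes the proof of Theorem 4.2. ∎

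## D PROOF OF COROLLARY 4.3

First let $r\le1/2$, and put $w=(1-r)/(r(2+r))\ge2/5$. Direct calculation gives
$$\frac{A_2-A_1}{p^2(1-r)}=\frac{(1+r^2)\ln(1/r)}{1-r}-\frac{2\ln(1+w)}w.$$
We have $\ln(1/r)=2\operatorname{artanh}\frac{1-r}{1+r}\ge\frac{56}{27}\cdot\frac{1-r}{1+r}$ and $\frac{1+r^2}{1+r}\ge2\sqrt2-2$. So the first term exceeds $1.71$. The second is at most $5\ln1.4<1.69$. Hence $A_2>A_1$.

Now let $1/2\le r<1$, and put $c=1-\tau(1-r)$. By (1),
$$A_2-A_1=(1-r)^2\int_0^1\big(\tau(1-r)-r^2\big)\,\nu_r(\tau)\,d\tau,\qquad \nu_r(\tau)=\frac{\tau}{c\,(1+r-c)\,((1+r)^2-c)}.$$
This has the sign of $m(r)-r^2/(1-r)$, where $m(r)$ is the mean of $\tau$ under the normalized density $\nu_r$.

The derivative $m'(r)$ is the covariance of $\tau\in[0,1]$ and $\partial_r\ln\nu_r\in[-6.4,0]$. Thus $|m'(r)|\le1.6$. The derivative of $r^2/(1-r)$ is at least 3, so $m(r)-r^2/(1-r)$ is strictly decreasing.

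At $q=0.35$ we have $A_2>0.187>A_1$. At $q=0.355$ we have $A_2<0.173<A_1$. The root $q^*$ is therefore unique and lies between these values.

For $q<q^*$, we get $C_1\ge A_2>A_1$. For $q\ge q^*$, Theorem 4.2 gives $C_1=A_1$. The corollary now follows from Theorem 4.1. ∎
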